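\documentclass[prx,aps,twocolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\ox}{\otimes}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{\mathsf r}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\braa}[1]{\langle\!\langle#1|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Testing arbitrary symmetries of quantum dynamics without learning them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deciding whether an unknown unitary belongs to a symmetry group, or is far from it, should be much cheaper than learning the unitary. We prove a bound of this kind for every closed subgroup $H$ of $\mathrm U(d)$. Membership can be distinguished from distance $\eps$ in normalized Hilbert--Schmidt norm with $m\cdot\poly(\log d,1/\eps)$ queries, where $m\le d$ counts the sectors that $H$ permutes. In particular, every primitive symmetry, including every connected irreducible one, is testable with a number of queries polynomial in the number of qubits. Every symmetry is testable with $\widetilde O(d)$ queries at fixed $\eps$, quadratically fewer than tomography. The tests are parallel, use no ancilla and no inverse, and have zero type-I error. This form comes from a second theorem: for any subgroup, adaptivity, two-sided error, and inverse or conjugate queries can all be removed at quadratic cost. The linear dependence on $m$ is optimal, and the dependence on $\log d$ cannot be removed even for connected irreducible groups.
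\end{abstract}
\maketitle

\textbf{Introduction.}---
Many questions about a quantum device ask whether its evolution lies in a group. The evolution may be real, non-interacting, Clifford, or reachable with a given set of controls. Tomography answers all such questions, but it needs on the order of $d^2$ uses of a $d$-dimensional unitary~\cite{HKOT}. Property testing aims to avoid this cost by deciding only whether the unitary has the property or is far from having it~\cite{MdW,Wang,BSW}.

Efficient testers have been found one group at a time. They exist for the Pauli group~\cite{MO}, the orthogonal group~\cite{Wang}, the Clifford group~\cite{Low,Wang,GNW,Hinsche}, product unitaries~\cite{HM} and fermionic Gaussian unitaries~\cite{Iyer}; see Refs.~\cite{Iyer26,Rad} for recent progress on Gaussianity. Each relies on an identity special to its group. The available general method tests a finite set with a number of queries logarithmic in its size~\cite{Wang,HLM}. Applied to a net of a group $H$, it costs at least on the order of $\dim H$ queries, which can be as much as tomography.

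Hayashi, Chen, Zhu and Wang~\cite{HCZW}, following Ref.~\cite{CZHLW}, treated all subgroups at once by taking the alternative to be Haar random. They expressed the optimal type-II error through branching multiplicities and proved that parallel strategies attain it. The resources needed by optimal probes were studied in Ref.~\cite{Cao}. A guarantee against Haar-random dynamics, however, says little about a device that breaks the symmetry in one structured way. This leaves the basic question: which symmetries can be tested efficiently against \emph{every} unitary that is far from them?

In this paper, we show that a symmetry can be hard to test only if it splits the Hilbert space into many sectors. The query cost is at most linear in the number of sectors and polylogarithmic in the dimension. We also prove a worst-case counterpart of the parallel optimality in Ref.~\cite{HCZW}, and we construct groups showing that both parameters in our bound are needed. To our knowledge, neither an efficient test for all connected irreducible groups nor an $o(d^2)$ bound for all subgroups was known.

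\textbf{Unitary subgroup testing in the worst case.}---
Let $V=\C^d$ with $d\ge2$, and let $H$ be a known closed subgroup of $\mathrm U(d)$. Global phases are unobservable, so we assume that $H$ contains them. With $\|A\|_2^2=\Tr(A^\dagger A)/d$, a unitary $U$ is \emph{$\eps$-far} if
\begin{equation}
\min_{h\in H}\|U-h\|_2\ge\eps .
\end{equation}
This is the usual distance in unitary property testing~\cite{Wang,MdW}. The type-I error of a test is its largest rejection probability on $H$. The type-II error is its largest acceptance probability on an $\eps$-far unitary.

Our tests have a simple form. A \emph{conservation test} with $n$ queries draws a projector $\Pi$ on $V^{\ox n}$ from a fixed distribution, subject to
\begin{equation}
[\Pi,h^{\ox n}]=0\quad\text{for all }h\in H .
\end{equation}
It prepares a uniformly random vector from an orthonormal basis of the range of $\Pi$, applies $U^{\ox n}$, and accepts if the state is still found in that range. It is parallel and ancilla-free, and its type-I error is zero. Independent repetitions again form a conservation test.

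A group of unitaries is \emph{quasiprimitive} if each of its closed normal subgroups acts isotypically, that is, by copies of a single irreducible representation. A \emph{sector decomposition} is an orthogonal decomposition
\begin{equation}
V=V_1\oplus\dots\oplus V_m
\end{equation}
whose summands are permuted by $H$, such that the stabilizer of each $V_j$ induces a quasiprimitive group on $V_j$. One always exists. The \emph{sector number} $m(H)\le d$ is the least possible $m$. It equals one when $H$ is \emph{primitive}, meaning that $H$ permutes no nontrivial decomposition.

\textbf{Main Results.}---
We first state the general upper bound. We then give the reduction to conservation tests and the lower bound.

\begin{theorem}[Testing an arbitrary symmetry]\label{thm:main}
There is an absolute constant $C$ with the following property. For every closed subgroup $H\le\mathrm U(d)$ containing the global phases, every $0<\eps\le1$ and every $0<\delta\le\frac12$, there is a conservation test with type-II error at most $\delta$ that uses
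\begin{equation}
n\le m(H)\left(\frac{\log_2(2d)}{\eps}\right)^{C}\log_2\frac1\delta
\end{equation}
queries.
\end{theorem}

The proof is in Section~\ref{sec:proofs} of the Supplemental Material. For disconnected groups it uses one standard consequence of the classification of finite simple groups.

\paragraph{Primitive Symmetries Are Efficiently Testable.}
If $H$ is primitive, the cost is polynomial in the number of qubits and in $1/\eps$. The same polynomial serves every irreducible representation of every compact connected Lie group and every primitive finite group. Such a group can have on the order of $d^2$ parameters, so testing can be exponentially cheaper than learning.

\paragraph{No Symmetry Is as Hard as Tomography.}
Since $m(H)\le d$, every closed subgroup can be tested with $\widetilde O(d)$ queries at fixed $\eps$ and $\delta$.

\paragraph{Cancelling What Cannot Be Learned.}
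The only parts of $H$ that are too large to learn within our budget are classical and alternating factors of large rank. Their representations of dimension at most $d$ are tensors of logarithmic order. For each such factor, four queries simulate $g\ox\bar g$, where $g$ is the unknown element in the \emph{defining} representation. We certify this simulation and use it to cancel the large factors from $U$, in the spirit of self-correction~\cite{BLR}. What remains belongs to a set small enough to learn. The main difficulty is to preserve the relative phases of all sectors while allowing a simulation error much larger than $1/m$.

The procedure just described is adaptive and also queries $\bar U$, $U^\dagger$ and $U^{T}$. Our second theorem removes these resources. Call it a \emph{round} when a tester applies $U^{\ox a}\ox\bar U^{\ox b}$ or its inverse, at a cost of $a+b$ queries. The schedule of rounds is fixed, and arbitrary operations with quantum memory are allowed between them.

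\begin{theorem}[Conservation tests are universal]\label{thm:normal}
Suppose that a tester for $H$ makes $q$ queries in $r$ rounds and has both errors at most $1/3$. Then some conservation test with $q$ queries rejects every $\eps$-far unitary with probability at least $1/(36r)$. Hence $O(qr\log(1/\delta))$ parallel queries to $U$ alone give zero type-I error and type-II error at most $\delta$.
\end{theorem}

The overhead is at most quadratic and is independent of $d$ and $H$. A quadratic gap already occurs for identity testing in large dimension. There, amplitude amplification uses $O(1/\eps)$ queries, whereas sign flips on a random fraction $\eps^2$ of the basis states move any $n$-query parallel probe by mean square $O(n\eps^2)$.

Theorem~\ref{thm:normal} is a noncommutative quantum analogue of the reduction of Ben-Sasson, Harsha and Raskhodnikova for linear codes~\cite{BHR}. She and Yuen~\cite{SY} asked whether inverse queries can make a hard unitary property efficiently testable. For subgroup membership they cannot, as far as query complexity is concerned.

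\begin{theorem}[Both parameters are necessary]\label{thm:lower}
There is a constant $c>0$ such that, for every $m\ge1$ and every even $N\ge4$, some closed subgroup $H$ in dimension $d=mN^N$ has $m(H)\le m$ and needs at least $cmN$ queries for $\eps=c$ and errors $1/3$. This holds for all four query types, even with indefinite causal order. For $m=1$ the group is connected and irreducible.
\end{theorem}

The case $N=4$ gives $\Omega(d)$, essentially by the argument for linear codes in Ref.~\cite{BFNR}. With Theorem~\ref{thm:main}, it shows that the hardest symmetries cost $\widetilde\Theta(d)$ queries. The case $m=1$ gives $\Omega(\log d/\log\log d)$. Thus the dimension-independent bounds known for particular groups do not extend to all connected irreducible groups.

\textbf{Applications.}---
To apply Theorem~\ref{thm:main}, one only needs to bound the sector number. The short arguments are in Section~\ref{sec:cases}.

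\textbf{Reachability Testing.}
Let $H$ be the closed group generated by the evolutions of any family of control Hamiltonians, together with the global phases. It is connected, so $m(H)$ is at most the number of its inequivalent irreducible constituents. Whenever this number is polynomial in the number of qubits, polynomially many queries test whether $U$ is reachable with these controls.

\textbf{Interaction Testing.}
Consider exactly $k$ bosons or fermions in $N$ modes. The non-interacting evolutions form the image of $\mathrm U(N)$ on $\mathrm{Sym}^k\C^N$ or $\wedge^k\C^N$. They can be tested within this space using $\poly(k,\log N,1/\eps)$ queries, although the single-particle unitary has $N^2$ parameters. The same bound holds for every other Young symmetry type.

\textbf{Gate-Set Testing.}
For any gate set generating a primitive group, membership in the closure of that group is efficiently testable. This recovers efficient T-symmetry and Clifford testing from a common principle, although the specialized tests~\cite{Wang,GNW,Hinsche} use fewer queries.

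\textbf{Concluding remarks.}---
Every symmetry can be tested in the worst case at a cost governed by its number of sectors, and checking conservation laws is optimal up to a square. These are statements about queries. We do not claim efficient circuits for the probes and measurements, and we have not optimized the exponent $C$.

The dependence on $m(H)$ is optimal for the hardest groups, but not for each group. The diagonal group, for example, has $d$ sectors and is easy to test. It would be useful to find an invariant that determines the complexity of each group, and to decide whether Theorem~\ref{thm:main} has a tolerant version with an arbitrary constant gap.

\begin{thebibliography}{99}
\bibitem{HKOT} J. Haah, R. Kothari, R. O'Donnell, and E. Tang, Query-optimal estimation of unitary channels in diamond distance, FOCS (2023).
\bibitem{MdW} A. Montanaro and R. de Wolf, A survey of quantum property testing, Theory Comput. Grad. Surv. \textbf{7}, 1 (2016).
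\bibitem{Wang} G. Wang, Property testing of unitary operators, Phys. Rev. A \textbf{84}, 052328 (2011).
\bibitem{BSW} Z. Brakerski, D. Sharma, and G. Weissenberg, Unitary subgroup testing, arXiv:2104.03591.
\bibitem{MO} A. Montanaro and T. J. Osborne, Quantum Boolean functions, Chicago J. Theor. Comput. Sci. (2010).
\bibitem{Low} R. A. Low, Learning and testing algorithms for the Clifford group, Phys. Rev. A \textbf{80}, 052314 (2009).
\bibitem{GNW} D. Gross, S. Nezami, and M. Walter, Commun. Math. Phys. \textbf{385}, 1325 (2021).
\bibitem{Hinsche} M. Hinsche \emph{et al.}, Clifford testing: algorithms and lower bounds, STOC (2026).
\bibitem{HM} A. W. Harrow and A. Montanaro, J. ACM \textbf{60}, 3 (2013).
\bibitem{Iyer} V. Iyer, Mildly-interacting fermionic unitaries are efficiently learnable, arXiv:2504.11318.
\bibitem{Iyer26} V. Iyer, B. O'Gorman, O. Parekh, K. Thompson, and A. Zhao, Optimal testing of fermionic and bosonic Gaussian states, arXiv:2609.39113.
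\bibitem{Rad} M. Yaghubi Rad \emph{et al.}, Testing quantum Gaussianity with constant sample complexity, arXiv:2609.40270.
\bibitem{HLM} A. W. Harrow, C. Y.-Y. Lin, and A. Montanaro, Sequential measurements, disturbance and property testing, SODA (2017).
\bibitem{HCZW} M. Hayashi, Y.-A. Chen, C. Zhu, and X. Wang, Predicting symmetries of quantum dynamics with optimal samples, arXiv:2502.01464.
\bibitem{CZHLW} Y.-A. Chen, C. Zhu, K. He, Y. Liu, and X. Wang, Phys. Rev. A \textbf{111}, 052406 (2025).
\bibitem{Cao} Y. Cao, R. Chen, C. Zhu, and X. Wang, Resource compatibility in optimal quantum symmetry testing, arXiv:2609.38134.
\bibitem{BLR} M. Blum, M. Luby, and R. Rubinfeld, J. Comput. Syst. Sci. \textbf{47}, 549 (1993).
\bibitem{BHR} E. Ben-Sasson, P. Harsha, and S. Raskhodnikova, Some 3CNF properties are hard to test, SIAM J. Comput. \textbf{35}, 1 (2005).
\bibitem{SY} A. She and H. Yuen, Unitary property testing lower bounds by polynomials, ITCS (2023).
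\bibitem{BFNR} H. Buhrman, L. Fortnow, I. Newman, and H. R\"ohrig, Quantum property testing, SIAM J. Comput. \textbf{37}, 1387 (2008).
\bibitem{Zhandry} M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, CRYPTO (2019).
\bibitem{GY} D. Grinko and S. Yoshida, Quantum simulation of random unitaries from Clebsch--Gordan transforms, arXiv:2509.26623.
\bibitem{Foxman} B. Foxman, A. Lombardi, F. Ma, B. Nehoran, and J. Wright, Quantum lazy sampling and path recording for any group, arXiv:2606.30281.
\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, SIAM J. Comput. \textbf{26}, 1510 (1997).
\bibitem{Collins} M. J. Collins, Bounds for finite primitive complex linear groups, J. Algebra \textbf{319}, 759 (2008).
\bibitem{Asch} M. Aschbacher, \emph{Finite Group Theory}, 2nd ed. (Cambridge, 2000), Sec.~31.
\bibitem{LS} V. Landazuri and G. M. Seitz, J. Algebra \textbf{32}, 418 (1974).
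\bibitem{Schur} I. Schur, J. Reine Angew. Math. \textbf{139}, 155 (1911).
\bibitem{GW} R. Goodman and N. R. Wallach, \emph{Symmetry, Representations, and Invariants} (Springer, 2009).
\bibitem{OV} A. Okounkov and A. Vershik, Selecta Math. \textbf{2}, 581 (1996).
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{LC} G. H. Low and I. L. Chuang, Hamiltonian simulation by qubitization, Quantum \textbf{3}, 163 (2019).
\bibitem{BRS} S. D. Bartlett, T. Rudolph, and R. W. Spekkens, Rev. Mod. Phys. \textbf{79}, 555 (2007).
\bibitem{TW} E. Tang and J. Wright, Are controlled unitaries helpful?, arXiv:2508.00055.
\end{thebibliography}

\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Material for\\ ``Testing arbitrary symmetries of quantum dynamics without learning them''}
\end{center}
\renewcommand{\theequation}{S\arabic{equation}}
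\setcounter{equation}{0}
\setcounter{section}{0}
\setcounter{secnumdepth}{4}

After fixing notation, we give complete proofs in the following order.
\begin{itemize}
\item Section~\ref{sec:normal} proves Theorem~\ref{thm:normal}. It is independent of the later sections.
\item Sections~\ref{sec:structure}--\ref{sec:decoder} isolate the large factors of $H$ and show how to access them. Section~\ref{sec:tester} builds the tester and proves Theorem~\ref{thm:main}.
\item Section~\ref{sec:cases} bounds sector numbers and proves Theorem~\ref{thm:lower}.
\end{itemize}

\section{Notations}

We write $\tau$ for the normalized trace, $\langle A,B\rangle=\tau(A^\dagger B)$, and $\|A\|_2^2=\langle A,A\rangle$. For rectangular matrices the normalization is thus by the dimension of the domain. The operator norm is $\|\cdot\|$ and the unnormalized Frobenius norm is $\|\cdot\|_F$. A contraction satisfies $\|A\|\le1$.

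Choi vectors are normalized: $\kett I$ is the maximally entangled unit vector and $\kett A=(A\ox I)\kett I$ has norm $\|A\|_2$. This identifies $\End(V)$ with $V\ox\bar V$, and conjugation by $U$ with $U\ox\bar U$.

Suppose that a unit vector $\psi$ has a maximally mixed marginal on each of several registers, and that $A_i,B_i$ are contractions on register $i$. Replacing one factor at a time gives
\begin{equation}\label{eq:tele}
\Big\|\Big(\bigotimes_iA_i-\bigotimes_iB_i\Big)\psi\Big\|\le\sum_i\|A_i-B_i\|_2 .
\end{equation}

For Theorem~\ref{thm:main} we put
\begin{equation}
m=m(H),\qquad \ell=\log_2d,\qquad
\Lambda=\big\lceil\Lambda_0\log_2(2d)/\eps\big\rceil,\qquad N_0=\Lambda^{11}.
\end{equation}
The symbol $\poly$ stands for $\Lambda^{O(1)}$. All implied constants are absolute and independent of $\Lambda_0$, which is a sufficiently large absolute constant chosen last. In particular, each error of size $O(\Lambda^{-2})$ below is as small a multiple of $\eps^2$ as we need.

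\section{Detailed proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:normal}: Reduction to conservation tests}\label{sec:normal}

We purify a Haar-random group element, as in the compressed-oracle method~\cite{Zhandry,GY,Foxman}, and run a hybrid argument~\cite{BBBV}. After each round we correct the purifying register by a conditional expectation. This makes the squared errors telescope.

\emph{Purification.}
Write $R_j(U)=U^{\ox a_j}\ox\bar U^{\ox b_j}$. Round $j$ applies $R_j(U)$ (a forward round) or $R_j(U)^{-1}$ (a backward round) to a register $Q_j$. We may assume that all other operations before the final measurement are unitary.

Fix an $\eps$-far $U$ and run the tester on $hUh'$, with $h,h'$ independent and Haar distributed in $H$. This unitary is again $\eps$-far. Regard the state after round $j$, as a function of $h$, as a vector $\Psi_j^U$ in $L^2(H)\ox(\text{workspace})$. It depends on the classical parameter $h'$, and all squared norms below are averaged over $h'$. Let $\Psi_j$ be the corresponding vector with $U$ replaced by $I$.

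Let $\rr$ be the right regular representation, $(\rr(y)f)(h)=f(hy)$. In a given round, drop the index from $R_j$ and let $\mathbf W$ apply $R(h)$ to $Q_j$, controlled on $h$. Then
$\mathbf W^\dagger(\rr(y)\ox I)\mathbf W=\rr(y)\ox R(y)$ for $y\in H$.

Let $\Gamma=(\Gamma_\eta)$ be a family of contractions, one on each irreducible representation space $\mathcal U_\eta$ of $H$. For any unitary representation $\pi$ of $H$, define $\pi(\Gamma)=\bigoplus_\eta\Gamma_\eta\ox I$ using its isotypic decomposition. This construction commutes with intertwiners, so
\begin{equation}\label{eq:coprod}
\mathbf W^\dagger(\rr(\Gamma)\ox I)\mathbf W=(\rr\ox R)(\Gamma).
\end{equation}

\emph{A random edge for each round.}
When $U=I$, the tester's state depends only on $hh'$. Let $\psi(hh')$ be its state just before the query in a forward round, or just after the query in a backward round. Set
\begin{equation}
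\Xi(h,h')=R(h')\psi(hh').
\end{equation}
The state on the other side of the query is $\mathbf W\Xi$. Applying $\rr(y)\ox R(y)$ to $\Xi$ replaces $h'$ by $yh'$. Hence the averaged marginal of $\Xi$ on $L^2(H)\ox Q_j$ is invariant under $\rr\ox R$.

In this marginal, dephase the label $\eta$ of $L^2(H)$ and trace out its multiplicity space. Only finitely many labels occur. The result is an invariant state on $\bigoplus_\eta\mathcal U_\eta\ox Q_j$, so it is a mixture of maximally mixed states on irreducible subspaces. It therefore defines a random isometric intertwiner
\begin{equation}
J:\mathcal U_{\eta'}\longrightarrow\mathcal U_\eta\ox Q_j .
\end{equation}
Here $\eta$ is distributed as the label of $L^2(H)$ in $\Xi$. By Eq.~\eqref{eq:coprod}, $\eta'$ is distributed as that label in $\mathbf W\Xi$. Writing $J=\sum_iJ_i\ox\ket i$ and $d_\eta=\dim\mathcal U_\eta$, Schur's lemma gives
\begin{equation}\label{eq:schur}
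\sum_iJ_iJ_i^\dagger=\frac{d_{\eta'}}{d_\eta}I .
\end{equation}

We orient this edge in time. In a forward round, put
\[
(\zeta_-,\zeta_+)=(\eta,\eta'),\qquad\tilde J=J,\qquad\tilde R=R .
\]
In a backward round, put
\[
(\zeta_-,\zeta_+)=(\eta',\eta),\qquad
\tilde J=\sqrt{d_\eta/d_{\eta'}}\sum_iJ_i^\dagger\ox\ket i,\qquad\tilde R=\bar R .
\]
By Eq.~\eqref{eq:schur} and Frobenius reciprocity, $\tilde J$ is in both cases an isometric intertwiner from $\zeta_+$ into $\zeta_-\ox\tilde R$. Let $p_j$ be the distribution of the label in $\Psi_j$. Then $\zeta_-\sim p_{j-1}$ and $\zeta_+\sim p_j$, and $p_0$ is supported on the trivial representation. None of these random objects depends on $U$.

\emph{The hybrid argument.}
Let $\Gamma^0=I$ and define contractions
\begin{equation}\label{eq:gauge}
\Gamma^j_\zeta=\E\Big[\tilde J^\dagger\big(\Gamma^{j-1}_{\zeta_-}\ox\tilde R_j(U)\big)\tilde J\ \Big|\ \zeta_+=\zeta\Big],
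\qquad
s_j=\sum_\zeta p_j(\zeta)\|\Gamma^j_\zeta\|_2^2 .
\end{equation}
We set $\Gamma^j_\zeta=0$ when $p_j(\zeta)=0$. The operator $\rr(\Gamma)$ commutes with the tester's operations and with $R(h')$. By the triangle inequality and Eq.~\eqref{eq:coprod}, round $j$ increases $\|\Psi^U_j-\rr(\Gamma^j)\Psi_j\|$ by at most $e_j$, where
\begin{align}
\text{forward:}\quad e_j^2&=\big\|\big(\rr(\Gamma^{j-1})\ox R(U)-(\rr\ox R)(\Gamma^j)\big)\Xi\big\|^2
=\E\big\|(\Gamma^{j-1}_\eta\ox R(U))J-J\Gamma^j_{\eta'}\big\|_2^2,\\
\text{backward:}\quad e_j^2&=\big\|\big(\rr(\Gamma^{j})\ox R(U)-(\rr\ox R)(\Gamma^{j-1})\big)\Xi\big\|^2
=\E\big\|(\Gamma^{j}_\eta\ox R(U))J-J\Gamma^{j-1}_{\eta'}\big\|_2^2 .
\end{align}

Expand the squares. By Eq.~\eqref{eq:schur}, the two squared norms contribute $s_{j-1}+s_j$. In both cases the cross term is
\[
-2\Real\E\big\langle\Gamma^j_{\zeta_+},\ \tilde J^\dagger(\Gamma^{j-1}_{\zeta_-}\ox\tilde R(U))\tilde J\big\rangle .
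\]
This is immediate for a forward round. For a backward round, this inner product and the one in the expansion both equal
$d_{\eta'}^{-1}\sum_{i,l}\overline{R(U)_{li}}\,\Tr\big((\Gamma^{j}_\eta)^\dagger J_l\Gamma^{j-1}_{\eta'}J_i^\dagger\big)$.
By Eq.~\eqref{eq:gauge} the cross term is $-2s_j$. Thus $e_j^2=s_{j-1}-s_j$. With $\beta=1-s_r$, the Cauchy--Schwarz inequality yields
\begin{equation}
\|\Psi_r^U-\rr(\Gamma^r)\Psi_r\|\le\sum_je_j\le\sqrt{r\beta}.
\end{equation}
The rejection projector $P$ commutes with the contraction $\rr(\Gamma^r)$. Therefore
\[
\sqrt{2/3}\le\|P\Psi_r^U\|\le\|P\Psi_r\|+\sqrt{r\beta}\le\sqrt{1/3}+\sqrt{r\beta},
\]
and so $\beta\ge1/(18r)$.

\emph{Extracting a conserved quantity.}
Draw $\zeta\sim p_r$. Then draw edges for rounds $r,\dots,1$, each conditioned to end where the following edge starts. Composing their maps $\tilde J$ gives an isometric intertwiner $\mathbf J$ from $\zeta$ into $\mathbf R=\bigotimes_j\tilde R_j$. Unrolling Eq.~\eqref{eq:gauge} gives $\Gamma^r_\zeta=\E[\mathbf J^\dagger\mathbf R(U)\mathbf J\,|\,\zeta]$.

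Let $\mathbf J'$ be a conditionally independent copy, and put $A=\mathbf J\mathbf J'^\dagger/\sqrt{d_\zeta}$. This operator commutes with $\mathbf R(H)$ and has $\|A\|_F=1$. Moreover $\E\Tr(A^\dagger\mathbf R(U)A\mathbf R(U)^\dagger)=s_r$, so
\begin{equation}\label{eq:defect}
\E\|\mathbf R(U)A\mathbf R(U)^\dagger-A\|_F^2=2\beta .
\end{equation}
The operator $\mathbf R(U)$ has $q$ tensor factors, each equal to $U$ or $\bar U$. Partial transposition on the latter preserves the Frobenius norm and turns conjugation by $\bar U$ into conjugation by $U$. We may therefore assume $\mathbf R(U)=U^{\ox q}$.

Write $A=A_1+iA_2$ with $A_1,A_2$ Hermitian. Both commute with every $h^{\ox q}$. Their squared norms sum to one, and their contributions to Eq.~\eqref{eq:defect} add. For a spectral decomposition $\sum_aa\Pi_a$ and a unitary $X$,
\begin{equation}
\Big\|\Big[X,\sum_aa\Pi_a\Big]\Big\|_F^2=\sum_{a\ne b}(a-b)^2\|\Pi_bX\Pi_a\|_F^2\le4\sum_aa^2\|(I-\Pi_a)X\Pi_a\|_F^2 .
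\end{equation}
We used $(a-b)^2\le2a^2+2b^2$ and $\|(I-\Pi)X\Pi\|_F=\|\Pi X(I-\Pi)\|_F$. Now draw $A$, and choose a spectral projector $\Pi_a$ of $A_1$ or $A_2$ with probability $a^2\Tr\Pi_a$. This conservation test does not depend on $U$, and it rejects $U$ with probability at least $\beta/2\ge1/(36r)$. \qed

\subsection{The large factors of a symmetry group}\label{sec:structure}

This section adapts the standard analysis of finite primitive linear groups (see, for example, Ref.~\cite{Collins}) to compact groups with several sectors. We use three facts about finite groups.
\begin{enumerate}
\item[(F1)] Let $Q$ be the largest nilpotent normal subgroup of a finite group $F$. Let $E$ be the product of the components of $F$, that is, of its subnormal quasisimple subgroups. Distinct components commute, and the centralizer of $QE$ in $F$ is the center of $QE$~\cite{Asch}.
\item[(F2)] A nonabelian finite simple group that is not alternating and has a nontrivial complex projective representation of dimension at most $d$ has order $\exp(O(\ell^2))$. Indeed, by the classification it is sporadic or of Lie type. A group of rank $n$ over a field of size $q$ has order $q^{O(n^2)}$ and minimal projective degree $q^{\Omega(n)}$~\cite{LS}.
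\item[(F3)] For large $N$, the only quasisimple groups with simple quotient $A_N$ are $A_N$ and its double cover. Faithful representations of the double cover have dimension at least $2^{\lfloor(N-2)/2\rfloor}$~\cite{Schur}.
\end{enumerate}
Call a compact group \emph{large} if, for some $N\ge N_0$, it is isomorphic to $A_N$ or is connected with Lie algebra $\mathfrak{su}(N)$, $\mathfrak{so}(N)$ or $\mathfrak{sp}(N)$. For Lie algebras, $N$ is the size of the defining matrices.

\begin{lemma}[Structure]\label{lem:structure}
There are pairwise commuting large subgroups $L_1,\dots,L_\nu\le H$, with $0\le\nu\le2m\ell$, that are permuted under conjugation by $H$. Their product $L$ has at most $m$ isotypic components in $V$. Moreover, $H$ lies within operator-norm distance $\Lambda^{-2}$ of a union of $\exp(m\poly)$ sets $Lh_i$, with $h_i$ unitary.
\end{lemma}

\begin{proof}
Fix a sector decomposition with $m$ summands, and let $P_j$ be the group induced on $V_j$ by its stabilizer. Let $Z\cong\mathrm U(1)^m$ consist of the unitaries that are scalar on each sector. Let $K_0\le H$ be the subgroup preserving every sector, and put $K=K_0Z$. Then $[HZ:K]\le m!$.

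Since $H$ contains the global phases, $K$ and $K_0$ have the same restriction to each sector. So a closed subgroup $X\le K$ normalized by $H$ restricts to a normal subgroup of $P_j$, and acts isotypically on $V_j$. This has two consequences.
\begin{enumerate}
\item[(a)] If $X$ is abelian, then $X\le Z$.
\item[(b)] If $X$ is a commuting product of nontrivial perfect groups, there are at most $m\ell$ factors. Indeed, its irreducible type on $V_j$ is a tensor product, in which each factor acting nontrivially contributes dimension at least two.
\end{enumerate}

\emph{The connected part.}
Let $S$ be the commutator subgroup of the identity component $K^\circ$. It is semisimple and has at most $m\ell$ simple factors by (b). By (a), $K^\circ=SZ$. Let $Y$ be the centralizer of $S$ in $K$. The group $K/SY$ embeds in the outer automorphism group of the Lie algebra of $S$, which has order at most $(6m\ell)^{m\ell}$.

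The identity component of $Y$ is $Z$. Hence $Y=FZ$, where
\[
F=\{y\in Y:\det(y|_{V_j})=1\text{ for all }j\}
\]
is finite and normalized by $H$.

\emph{The finite part.}
Take $Q$ and $E$ as in (F1). By (F1) and (a), an element of $F$ is determined modulo $Z$ by its conjugation action on $Q$ and $E$. We count these actions using the bound $|\Aut X|\le|X|^{\log_2|X|}$ for finite groups $X$.

The action on $Q$ is determined by the actions on its $m$ restrictions $Q^{(j)}=Q|_{V_j}$. Every abelian characteristic subgroup of $Q^{(j)}$ is normal in $P_j$, and so is scalar. If $Q^{(j)}$ had nilpotency class $c\ge3$, the $(c-1)$st term of its lower central series would be abelian. It would then be central, which is impossible. So all commutators are scalar.

Every nonscalar element of $Q^{(j)}$ is therefore conjugate to a different scalar multiple of itself, and has trace zero. Representatives of distinct cosets of the scalars are orthogonal matrices with respect to $\langle\cdot,\cdot\rangle$, so there are at most $d^2$ cosets. At most $d$ scalars have determinant one. Thus $|Q^{(j)}|\le d^3$, and there are at most $\exp(O(m\ell^2))$ actions on $Q$.

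By (b) there are at most $m\ell$ components, and $F$ permutes them. A component with simple quotient $A_N$, $N\ge N_0$, is itself $A_N$ by (F3), and its outer automorphism group has order two. Every other component has a simple quotient of order $\exp(\poly)$, by (F2) or because $N<N_0$. An automorphism of a quasisimple group is determined by its action on the simple quotient, so these components have $\exp(\poly)$ automorphisms. If $A$ denotes the product of the large components, we conclude that $[FZ:AZ]\le\exp(m\poly)$.

\emph{The cover.}
Let the $L_s$ be the large simple factors of $S$ and the large components of $F$. They commute and are permuted by $H$. They are perfect, so they lie in $[K,K]\le K_0\le H$. Their product acts isotypically on each sector.

Let $S'$ be the product of the other simple factors of $S$. We have shown that $[HZ:LS'Z]\le\exp(m\poly)$, and $\dim(S'Z)\le m\ell N_0^2+m$. It remains to cover $S'Z$. The group $S'$ has at most $d$ simple coroots, each acting on $V$ with integer eigenvalues of modulus less than $d$. By conjugating into a maximal torus, every element of $S'Z$ can be written as $e^X$ with $X$ in its Lie algebra and $\|X\|\le2\pi d^2$. The exponential is $1$-Lipschitz on anti-Hermitian matrices. A volume bound in the Lie algebra gives a $\Lambda^{-2}$-net of size $(1+4\pi d^2\Lambda^2)^{\dim(S'Z)}=\exp(m\poly)$.
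\end{proof}

\subsection{A tensor model for the large factors}\label{sec:tensor}

To each large factor we attach groups $G'\le G$ and an irreducible defining representation $D$:
\[
\begin{array}{l|ccc}
\text{type}&G'&G&D\\\hline
\text{unitary}&\mathrm{SU}(N)&\mathrm U(N)&\C^N\\
\text{orthogonal}&\mathrm{SO}(N)&\mathrm O(N)&\C^N\\
\text{symplectic}&\mathrm{Sp}(N)&\mathrm{Sp}(N)&\C^N\\
\text{alternating}&A_N&\{\pm1\}\times S_N&(1,\dots,1)^\perp\subset\C^N
\end{array}
\]
The last three types are \emph{self-dual}: $\bar D\cong D$ as representations of $G$.

\begin{lemma}[Small representations are short tensors]\label{lem:level}
Let $N\ge N_0$ and $p=\lfloor\ell\rfloor+2$. Every irreducible representation of $\mathrm{SU}(N)$, $\mathrm{Spin}(N)$, $\mathrm{Sp}(N)$ or $A_N$ of dimension at most $d$ is realized on a $G$-invariant subspace of $D^{\ox a}\ox\bar D^{\ox b}$ with $a+b\le2p$. One can take $b=0$ in the self-dual types, and $a$ even in the alternating type.
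\end{lemma}

\begin{proof}
Note that $2^{p-1}>d$. Consider first the Lie types, with weights written in the standard coordinates. There are at most $d$ weights, and they are invariant under coordinate permutations. So no weight has $p$ disjoint pairs of unequal coordinates.

For $\mathrm{SU}(N)$, it follows that all but at most $2p$ coordinates of the highest weight $\lambda$ are equal. We shift that common value to zero. In the other two types, even sign changes show that fewer than $p$ coordinates are nonzero, which also excludes half-integer weights. In every case $\lambda$ is an integer vector with at least $2p$ zero coordinates.

If $\mu$ is a weight and $\mu_i>\mu_j$, then $\mu-e_i+e_j$ is also a weight. Suppose the positive coordinates of $\lambda$ summed to at least $p$. We could then move $p$ units into distinct zero coordinates and obtain $p$ disjoint pairs $(1,0)$, a contradiction. So their sum $a$ is less than $p$. The same holds for the absolute sum $b$ of the negative coordinates, which occur only for $\mathrm{SU}(N)$. A tensor product of highest weight vectors of exterior powers realizes $\lambda$ in $D^{\ox a}\ox\bar D^{\ox b}$.

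An irreducible representation of $A_N$ of dimension at most $d$ occurs in a Specht module $S^\lambda$ of dimension at most $2d<2^p$. Transposing $\lambda$ if necessary, we have $\lambda_1\ge\sqrt N\ge2p$. If $N-\lambda_1\ge p$, then $\lambda$ contains a diagram with first row $2p$ and $p$ further boxes. That diagram has at least $\binom{2p}p\ge2^p$ standard tableaux: put $1,\dots,p$ in the first row, and any $p$ of the other entries below it. This is impossible, so $N-\lambda_1<p$. By Young's rule, $S^\lambda$ occurs in $(\C^N)^{\ox p}$, and hence in $D^{\ox a}$ for some $a\le p$. Since $D$ occurs in $D\ox D$, we can make $a$ even.

It remains to check invariance under $G$. This is clear in the unitary and symplectic types. In the orthogonal type, every $\mathrm{SO}(N)$-invariant tensor of order less than $N$ is $\mathrm O(N)$-invariant~\cite{GW}. In the alternating type, $A_N$ and $S_N$ have the same orbits on tuples of length at most $N-2$. Apply these facts to the projector onto the subspace, which is a tensor of order $2a$.
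\end{proof}

Let $G'_s,G_s,D_s$ belong to $L_s$, and put $\mathbf G=\prod_sG_s$. We label tensor factors by \emph{letters}. A unitary factor has two letters $s^+,s^-$, with $D_{s^+}=D_s$ and $D_{s^-}=\bar D_s$. A self-dual factor has one letter $s^+=s^-$, and we identify $\bar D_s$ with $D_s$ by an equivariant unitary. The partner of the letter $x=s^\pm$ is $\bar x=s^\mp$. For $g\in\mathbf G$, let $g_x$ be its matrix on $D_x$.

Write $V=\bigoplus_\alpha X_\alpha\ox M_\alpha$ for the isotypic decomposition under $L$, with $X_\alpha$ irreducible. Each $X_\alpha$ is a tensor product with at most $\ell$ nontrivial factors. Lemma~\ref{lem:level} realizes it as a $\mathbf G$-invariant subspace
\begin{equation}\label{eq:words}
X_\alpha\subset\bigotimes_xD_x^{\ox w_x(\alpha)},\qquad\sum_xw_x(\alpha)\le2p\ell\le\Lambda^2 .
\end{equation}
Letting $\mathbf G$ act trivially on $M_\alpha$ defines a representation $\rho$ of $\mathbf G$ on $V$. It satisfies $\rho(\prod_sG'_s)=L$, and its image lies in the algebra
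\[
\mathcal A=\operatorname{span}L=\bigoplus_\alpha\End(X_\alpha)\ox I .
\]
By Schur's lemma, the maximally mixed state on $X_\alpha$ has a maximally mixed marginal on each factor in Eq.~\eqref{eq:words}. Finally, define the set of remainders
\begin{equation}
\mathcal C=\{c\in\rho(\mathbf G)H:\ c\text{ commutes with }L\}.
\end{equation}

\begin{lemma}\label{lem:net}
Every element of $\rho(\mathbf G)H$ is within $\Lambda^{-2}$ of $H$ in $\|\cdot\|_2$. The set $\mathcal C$ has an $O(\Lambda^{-2})$-net $\mathcal N\subset\mathcal C$ of size $\exp(m\poly)$.
\end{lemma}

\begin{proof}
The sign $-1$ in an alternating factor acts trivially under $\rho$. Up to this sign, each $g_s\in G_s$ is an element of $G_s'$ times a unitary that differs from $I$ by rank at most one. The latter is a single phase, a reflection or a transposition, and is within $2/\sqrt{N_0-1}$ of $I$ in $\|\cdot\|_2$. By Eqs.~\eqref{eq:tele} and \eqref{eq:words}, $\rho(g)$ is within $2\Lambda^2/\sqrt{N_0-1}\le\Lambda^{-2}$ of $L$. This proves the first claim.

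By Lemma~\ref{lem:structure}, each $c\in\mathcal C$ is within $\Lambda^{-2}$ of one of the sets $\rho(\mathbf G)h_i$ in operator norm. If $c$ and $c'$ share the same $i$, then $\|c'-\rho(g)c\|\le2\Lambda^{-2}$ for some $g$. Averaging over conjugation by $L$ gives $\|c'-zc\|\le2\Lambda^{-2}$, where $z$ is a contraction in the center of $\mathcal A$. This center has dimension at most $m$, so its unit ball has a $\Lambda^{-2}$-net of size $\Lambda^{O(m)}$. The second claim follows.
\end{proof}

\subsection{Decoding the defining representations}\label{sec:decoder}

\begin{lemma}\label{lem:embed}
For each $s$ there is a $\mathbf G$-equivariant isometry $J_s:D_s\ox\bar D_s\to\mathcal A\ox\mathcal A$, where $\mathbf G$ acts on $\mathcal A$ by conjugation.
\end{lemma}

\begin{proof}
In the Lie types, $\mathcal A$ contains the complexified Lie algebra $W_s$ of $L_s$. Identify $W_s$ with $\mathfrak{sl}_N$, $\mathfrak{so}_N$ or $\mathfrak{sp}_N$ acting on $D_s$. The product map $W_s\ox W_s\to\End(D_s)$ is equivariant, and it is onto:
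\begin{itemize}
\item For $\mathfrak{sl}_N$, use $E_{ik}E_{kj}=E_{ij}$ with $k\ne i,j$.
\item For $\mathfrak{so}_N$, use $(E_{ik}-E_{ki})(E_{kj}-E_{jk})=E_{ij}+\delta_{ij}E_{kk}$ with $k\ne i,j$.
\item For $\mathfrak{sp}_N$ with form $\Omega$, the product of $v\,\Omega(v,\cdot)$ and $w\,\Omega(w,\cdot)$ is $\Omega(v,w)\,v\,\Omega(w,\cdot)$.
\end{itemize}
By complete reducibility, $D_s\ox\bar D_s$ embeds in $W_s\ox W_s$.

In the alternating type, the operators $Y_i=\sum_{j\ne i}\rho((i\,j))\in\mathcal A$ are permuted by $S_N$ and fixed by the other factors. Some constituent $S^\lambda$ of $V$ is nontrivial, and it has $N-2p\le\lambda_1<N$. On it, the eigenvalues of the Jucys--Murphy element $Y_N$ are the contents of the removable boxes of $\lambda$~\cite{OV}. As $\lambda$ is not a rectangle, $Y_N$ is not scalar there. So the $Y_i$ are not all equal, and their differences span a copy $W_s$ of $D_s$. Again $D_s\ox\bar D_s$ embeds in $W_s\ox W_s$.

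Polar decomposition makes these embeddings isometric.
\end{proof}

View $\mathcal A\ox\mathcal A$ inside $(V\ox\bar V)^{\ox2}$. For an arbitrary unitary $U$, define the \emph{decoder}
\begin{equation}
T_s=J_s^\dagger\,(U^\dagger\ox U^{T})^{\ox2}\,J_s .
\end{equation}
It is a contraction on $D_s\ox\bar D_s$. Elements of $\mathcal C$ commute with $\mathcal A$, so
\begin{equation}\label{eq:honest}
U=\rho(g)^{-1}c\ \text{ with }c\in\mathcal C\quad\Longrightarrow\quad T_s=g_s\ox\bar g_s .
\end{equation}
The next lemma certifies this form without determining $g_s$. Its orthogonal rounding step is the one used in Ref.~\cite{Wang}.

\begin{lemma}[Rigidity]\label{lem:rigid}
For each type there are at most four $G$-invariant unit vectors $\omega_i\in(D\ox\bar D)^{\ox n_i}$, with $n_i\le3$, such that the following holds for $\theta\ge1/N$. If a contraction $T$ satisfies $\Real\bra{\omega_i}T^{\ox n_i}\ket{\omega_i}\ge1-\theta$ for all $i$, then $\|T-g\ox\bar g\|_2=O(\sqrt\theta)$ for some $g\in G$.
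\end{lemma}

\begin{proof}
We may assume that $\theta$ is small. The linear map $A\ox\bar B\mapsto\kett A\braa B$ is an isometry from $\|\cdot\|_2$ to $\|\cdot\|_F$. Let $R$ be the image of $T$, so $\|R\|_F\le1$. For $n=2,3$, take the product of maximally entangled vectors that pair $D$ in copy $i$ with $\bar D$ in copy $i+1$, cyclically. The expectation of $T^{\ox n}$ in this vector is $\Tr R^n$.

The eigenvalues of $R$ satisfy $\sum_i|\lambda_i|^2\le1$. If $\lambda_1$ has the largest modulus, then $|\lambda_1|\ge|\Tr R^3|\ge1-\theta$. The others have total squared modulus at most $2\theta$. Hence $\lambda_1^2$ and $\lambda_1^3$ have real part at least $1-3\theta$, which gives $|\lambda_1-1|=O(\sqrt\theta)$.

Let $\kett A$ be a unit eigenvector for $\lambda_1$. Then $\|R-\lambda_1\kett A\braa A\|_F^2=\|R\|_F^2-|\lambda_1|^2\le2\theta$. Since $T$ is a contraction,
\[
1-\theta\le|\lambda_1|=|\langle A\ox\bar A,T\rangle|\le\tau(|A|)^2 .
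\]
A unitary polar factor $u$ of $A$ therefore has $\|A-u\|_2^2=2-2\tau(|A|)\le2\theta$. We obtain $\|T-u\ox\bar u\|_2=O(\sqrt\theta)$, which settles the unitary type.

The remaining vectors have the form $f\ox\bar f$, where $f\in D^{\ox n}$ is a unit vector fixed by $G$ up to sign. Each copy of $D\ox\bar D$ then has a maximally mixed marginal. By hypothesis, $T^{\ox n}$ moves $f\ox\bar f$ by at most $\sqrt{2\theta}$. By Eq.~\eqref{eq:tele}, every unitary $u$ with $\|T-u\ox\bar u\|_2=O(\sqrt\theta)$ satisfies
\begin{equation}\label{eq:fixf}
|\bra fu^{\ox n}\ket f|\ge1-O(\theta).
\end{equation}

In the self-dual types, let $\jmath$ be the invariant real or quaternionic structure on $D$, and let $f\in D\ox D$ be the corresponding invariant form. Then $\bra fu^{\ox2}\ket f=\langle\jmath u\jmath^{-1},u\rangle$. After changing the phase of $u$, Eq.~\eqref{eq:fixf} shows that $u$ is within $O(\sqrt\theta)$ of $(u+\jmath u\jmath^{-1})/2$. This matrix is real or quaternionic, so it has an orthogonal or symplectic polar factor. A polar factor is a nearest unitary, so we may replace $u$ by it. This settles the orthogonal and symplectic types.

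In the alternating type, $u$ is now real orthogonal. Let $f_0=N^{-1/2}\sum_ie_i^{\ox3}$, and use its normalized projection $f$ onto $D^{\ox3}$ for the fourth vector. We have $\|f-f_0\|^2=O(1/N)$. Change the sign of $u$ if necessary, and extend it to $\C^N$ by fixing $(1,\dots,1)$. Equation~\eqref{eq:fixf} gives
\[
1-O(\theta)\le\frac1N\sum_{i,j}u_{ij}^3\le\frac1N\sum_i\max_ju_{ij}.
\]
Entries greater than $1/\sqrt2$ lie in distinct rows and columns. Extend their positions to a permutation $\pi$. In every row, $1-u_{i\pi(i)}\le7(1-\max_ju_{ij})$. So $u$ is within $O(\sqrt\theta)$ of a permutation matrix in $\|\cdot\|_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: The tester}\label{sec:tester}

We construct a tester with both errors at most $1/3$ that makes $m\poly$ queries in $O(\Lambda)$ rounds. Theorem~\ref{thm:normal} then gives Theorem~\ref{thm:main}.

We use one result on state estimation~\cite{HKP}. Given $M$ known pure states, $O(\gamma^{-2}\log(2M))$ copies of an unknown state suffice to estimate all $M$ fidelities within $\gamma$, with probability $0.99$.

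A contraction is \emph{heralded} if it is the action of a unitary circuit whose ancillas are prepared and found in a fixed state. The operators $T_s$ and $T_s^\dagger$ are heralded with four queries in one round. Since $U\ox\bar U$ fixes $\kett I$, a controlled query is obtained by swapping in $\kett I$ when the control is off. Thus the index $s$, and the choice of doing nothing, can be held in superposition at no extra query cost.

\medskip
\emph{Step 1: Remove the outer automorphism.}
Let $\mathcal E_s\subset\End(V)$ consist of the operators fixed by all $L_{s'}$ with $s'\ne s$ and orthogonal to those fixed by $L_s$. These spaces are mutually orthogonal, and $\mathcal E_s\supset W_s\ne0$. An element of $H$ permutes them in the same way as the $L_s$. For each $s$, apply $U\ox\bar U$ to a vector of $\mathcal E_s$ and measure which space contains the result. Reject unless some $h\in H$ induces the observed permutation. Otherwise replace $U$ by $h^{-1}U$.

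For each unitary factor, the cubic form $X\mapsto\Tr_{D_s}X^3$ defines a unit vector in $W_s^{\ox3}$. Inner automorphisms fix it, and outer automorphisms negate it. Measure the sign by a Hadamard test. Reject unless some $h\in H$ normalizing every $L_s$ has the observed signs. Otherwise replace $U$ by $h^{-1}U$ again.

These replacements preserve the distance to $H$, and all four oracles for the new $U$ are available. Suppose that $U\in H$. Then the step does not reject. The new $U$ normalizes each factor and acts by an inner automorphism on those of unitary type. For $N>8$, all automorphisms of $\mathfrak{so}(N)$, $\mathfrak{sp}(N)$ and $A_N$ are induced by $\mathrm O(N)$, $\mathrm{Sp}(N)$ and $S_N$, respectively. Hence $U=\rho(g)^{-1}c$ for some $g\in\mathbf G$ and $c\in\mathcal C$.

\medskip
\emph{Step 2: Certify the decoders.}
Set $\theta=\Lambda^{-11}$ and $\kappa=\Lambda^{-5}$. For each $s$ and each vector of Lemma~\ref{lem:rigid}, run the Hadamard test for $\bra{\omega_i}T_s^{\ox n_i}\ket{\omega_i}$ a total of $O(1/\theta)$ times. Reject if any outcome is negative. By Eq.~\eqref{eq:honest}, members of $H$ always pass. If some inequality in the lemma fails, we reject with probability at least $0.99$.

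For the rest of the analysis we may therefore fix $g\in\mathbf G$, unknown to the tester, with
\begin{equation}\label{eq:good}
\|T_s-g_{s^+}\ox g_{s^-}\|_2\le\kappa\qquad\text{for all }s .
\end{equation}
When $U\in H$, we take the $g$ from Step 1.

\medskip
\emph{Step 3: Cancel the large factors.}
For a letter $x$ of factor $s$, let $T_x$ be $T_s$ written on $D_x\ox D_{\bar x}$. Apply it to a data register $D_x$ and to one half of a fresh pair $\kett I$. This approximately applies $g_x$ to the data, and leaves the pair in the state
\[
v_x=\kett{g_{\bar x}} .
\]
We call this pair a \emph{token}. Tokens reveal the label $\alpha$, so discarding them directly would erase relative phases that we need to test. We first make all tokens of a given letter almost exactly identical.

The vector $\kett{T_x}$ has norm at most one and is within $\kappa$ of $v_{\bar x}\ox v_x$. Let $\sigma_x$ be its marginal on the second token. Then $\Tr\sigma_x\le1$ and $\bra{v_x}\sigma_x\ket{v_x}\ge1-2\kappa$. So the top eigenvalue is $\lambda_x\ge1-2\kappa$, and all others are at most $2\kappa$. We choose the phase of the top unit eigenvector $u_x$ so that $\langle u_x|v_x\rangle\ge1-4\kappa$.

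The operator $\sigma_x$ is itself heralded~\cite{LC}: prepare $\kett{T_x}$, swap its second token with the input, and project onto $\kett{T_x}$. To \emph{filter} a token, apply $\sigma_x^\Lambda$, using $2\Lambda$ rounds. With $F_x=\lambda_x^\Lambda\ket{u_x}\bra{u_x}$, we have
\begin{equation}\label{eq:filter}
\|\sigma_x^\Lambda-F_x\|\le(2\kappa)^\Lambda,\qquad F_xv_x=\big(1-O(\Lambda^{-4})\big)u_x .
\end{equation}

We use two kinds of runs. Token slots that are not used stay in a fixed blank state.
\begin{itemize}
\item A \emph{data run} prepares $\kett U$. Coherently in $\alpha$, it embeds $X_\alpha$ as in Eq.~\eqref{eq:words}, applies $T_x$ to each factor $D_x$ together with a fresh pair, filters all tokens, and projects back onto $X_\alpha$.
\item A \emph{calibration run} for $s$ prepares a qubit in $\ket+$. Controlled on $\ket1$, it prepares $\kett{T_s}$ and filters its two tokens, whose letters are $s^-$ and $s^+$.
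\end{itemize}

First analyze these runs with $F_x$ in place of $\sigma_x^\Lambda$. The success branch of a data run then has exactly the form
\begin{equation}\label{eq:data}
\sum_\alpha\xi_\alpha\ox\bigotimes_xu_x^{\ox w_x(\alpha)},\qquad
\xi_\alpha\in X_\alpha\ox M_\alpha\ox\bar V,\qquad
\Big\|\sum_\alpha\xi_\alpha-\kett{\rho(g)U}\Big\|=O(\Lambda^{-2}).
\end{equation}
To check the estimate, note that $\kett U$ is maximally mixed on $V$. So Eq.~\eqref{eq:tele} applies within each branch $\alpha$. By Eq.~\eqref{eq:good}, replacing every $T_x$ by $g_x\ox g_{\bar x}$ costs at most $\Lambda^2\kappa$. After this replacement, Eq.~\eqref{eq:filter} shows that the filters multiply each branch by $1-O(\Lambda^{-2})$. In the same way, the success branch of a calibration run is
\begin{equation}\label{eq:cal}
\tfrac1{\sqrt2}\big(\ket0+a_s\ket1\ox u_{s^-}\ox u_{s^+}\big),\qquad|a_s-1|=O(\Lambda^{-4}).
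\end{equation}

Let $B=\Theta(\Lambda^4\log(2|\mathcal N|))\le m\poly$ be the number of copies needed to estimate all fidelities with the net of Lemma~\ref{lem:net} within $\Lambda^{-2}$. Perform $2B$ data runs and, for each $s$, $2\Lambda^{10}$ calibration runs, all in parallel. Keep the first $B$ successful data runs and the first $\Lambda^{10}$ successful calibration runs for each $s$. Reject if there are too few. Each run succeeds with probability at least $0.9$, so this happens with probability below $0.01$.

The kept runs are in a product state. Each differs from the normalized vector \eqref{eq:data} or \eqref{eq:cal} by $O(\Lambda^2(2\kappa)^\Lambda)$. There are at most $m\poly\le2^\Lambda\poly$ of them. Replacing all of them by these vectors therefore changes any probability by less than $0.01$, and we do so. The larger error in Eq.~\eqref{eq:data} is never summed over runs. This is why the cost stays linear in $m$.

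\medskip
\emph{Step 4: Pool the tokens.}
The labels $\alpha$ and the calibration bits determine the position and letter of every token. Controlled on them, sort the tokens of all kept runs by letter, and write the total number $n_x$ of each letter into a counter. The tokens and the counter are now in a state that depends only on $(n_x)_x$, and different count vectors give orthogonal states. Discard them.

This removes exactly the coherence between different count vectors. It has the same effect as multiplying by $\prod_xz_x^{n_x}$ with independent uniform phases $z_x$, an equivalence familiar from quantum reference frames~\cite{BRS} and from the removal of controlled queries~\cite{TW}. The remaining state is thus a mixture over $z$ of product states. Their factors are, up to normalization,
\begin{equation}
\sum_\alpha z^{w(\alpha)}\xi_\alpha\qquad\text{and}\qquad\ket0+a_sz_{s^+}z_{s^-}\ket1,
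\end{equation}
where $z^{w}=\prod_xz_x^{w_x}$. We analyze the remaining steps for each fixed $z$.

Measure the calibration qubits in the $X$ and $Y$ bases to estimate each phase $z_{s^+}z_{s^-}$. By Hoeffding's inequality, all estimates are accurate to $O(\Lambda^{-4})$ except with probability $\nu e^{-\Omega(\Lambda^2)}<0.01$. Choose phases $y_x$ for which $y_{s^+}y_{s^-}$ equals the estimate. Multiply branch $\alpha$ of every data copy by $y^{-w(\alpha)}$.

The residual phases $z_x/y_x$ are within $O(\Lambda^{-4})$ of phases $z'_x$ with $z'_{s^+}z'_{s^-}=1$. Such phases describe a central element $z'\in\mathbf G$: a scalar in each unitary factor and a sign in each self-dual factor. By Eqs.~\eqref{eq:words} and \eqref{eq:data}, we now hold $B$ copies of one pure state $\phi$ with
\begin{equation}\label{eq:phi}
\big\|\phi-\kett{\rho(z'g)U}\big\|=O(\Lambda^{-2}).
\end{equation}

\medskip
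\emph{Step 5: Identify the remainder.}
Estimate the fidelity of $\phi$ with $\kett c$ within $\Lambda^{-2}$, for all $c\in\mathcal N$. Accept if and only if some estimate is at least $1-\eps^2/10$.

\medskip
\emph{Errors and cost.}
The failure events above have total probability below $0.1$. Suppose that none occurs.

If $U\in H$, then $\rho(z'g)U=\rho(z')c\in\mathcal C$. By Eq.~\eqref{eq:phi} and Lemma~\ref{lem:net}, some estimate is $1-O(\Lambda^{-2})$, and the tester accepts.

Conversely, if the tester accepts, then $|\langle c,\rho(z'g)U\rangle|^2\ge1-\eps^2/8$ for some $c\in\mathcal C$. So $U$ is within $\eps/2$ of a phase multiple of $\rho(z'g)^{-1}c$, which belongs to $\rho(\mathbf G)H$. By Lemma~\ref{lem:net}, the distance from $U$ to $H$ is at most $\eps/2+\Lambda^{-2}<\eps$.

Steps 1 and 2 use $O(\nu/\theta)$ queries in three rounds. Step 3 uses $O((B+\nu\Lambda^{10})\Lambda^3)$ queries in $O(\Lambda)$ rounds. Steps 4 and 5 use none. The total is $m\poly$. Theorem~\ref{thm:normal} now gives a conservation test with $m\poly\cdot\log(1/\delta)$ queries. Since $\log_2(2d)/\eps\ge2$, all constants can be absorbed into the exponent $C$. \qed

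\section{Applications via case study}\label{sec:cases}

\subsection{Sector numbers}

Take an orthogonal decomposition permuted by $H$ with the largest number of nonzero summands. Suppose a normal subgroup of some $P_j$ did not act isotypically. Its isotypic components are permuted by $P_j$, so their $H$-translates would refine the decomposition. Hence this is a sector decomposition. In particular $m(H)\le d$, and primitive groups have $m(H)=1$.

A connected group fixes every summand of any decomposition that it permutes. So a group containing a connected irreducible subgroup is primitive. This covers $\mathrm O(d)$ for $d\ge3$, and the image of $\mathrm U(N)$ on any Schur module of degree $k$, for which $\log d\le k\log N$.

For a general connected $H$, every normal subgroup acts isotypically on each irreducible constituent, by the same observation. The isotypic decomposition of $V$ is therefore a sector decomposition, and $m(H)$ is at most the number of inequivalent constituents.

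The multiqubit Clifford group acts irreducibly on the traceless matrices. The projectors of a permuted decomposition span an invariant space of dimension less than $d^2$ that contains $I$. That space must be $\C I$, so the group is primitive.

\subsection{Hard symmetries and proof of Theorem~\ref{thm:lower}}

We combine the dual-distance argument of Ref.~\cite{BFNR} with a determinant that low-degree polynomials cannot see.

By the Gilbert--Varshamov bound, there is an absolute $c_0>0$ such that, for every $m$, some linear code $\mathcal K\le\mathbb F_2^m$ has dimension at most $m/2$ and dual distance at least $c_0m$. After decreasing $c_0$, a volume count gives a word $x^*$ at Hamming distance at least $c_0m$ from $\mathcal K$. For $m=1$ we take $\mathcal K=\{0\}$ and $x^*=1$.

For $x\in\mathbb F_2^m$, let $\Omega_x$ be the set of unitaries
\begin{equation}
\bigoplus_{j=1}^mz_j\,g_{j1}\ox\dots\ox g_{jN},\qquad
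|z_j|=1,\quad g_{ji}\in\mathrm O(N),\quad\det g_{ji}=(-1)^{x_j}.
\end{equation}
Then $H=\bigcup_{x\in\mathcal K}\Omega_x$ is a closed group in dimension $mN^N$. On each block it contains the connected irreducible group $\mathrm{SO}(N)^{\ox N}$, so $m(H)\le m$. For $m=1$ it is connected and irreducible.

An orthogonal matrix of even size and determinant $-1$ has both $1$ and $-1$ as eigenvalues. Its trace has modulus at most $N-2$. Thus, on a block where $x_j\ne x'_j$, elements of $\Omega_x$ and $\Omega_{x'}$ have normalized overlap at most $(1-2/N)^N\le e^{-2}$. For $x\in x^*+\mathcal K$, every element of $\Omega_x$ is therefore $\sqrt{c_0}$-far from $H$.

The acceptance probability of a $q$-query strategy is linear in the Choi operator of each query, whatever its causal structure. So it is a polynomial of degree at most $2q$ in the entries of $U$ and $\bar U$. Average it over $\Omega_x$, with all $z_j$ and $g_{ji}$ independent and uniform.

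Consider a monomial of degree $n_j<N$ in the entries of block $j$. It has degree $n_j$ in each $g_{ji}$. The average of $g^{\ox n_j}$ over $\mathrm{SO}(N)$ is the projector onto the invariant tensors. These are also $\mathrm O(N)$-invariant, so the average over the other component of $\mathrm O(N)$ is the same. The averaged monomial is therefore independent of $x_j$.

It follows that each averaged monomial depends on at most $2q/N$ coordinates of $x$. If $2q/N<c_0m$, those coordinates are uniformly distributed both on $\mathcal K$ and on $x^*+\mathcal K$. The strategy then has the same mean acceptance probability on members of $H$ as on a distribution of far unitaries. A tester with both errors at most $1/3$ must therefore have $q\ge c_0mN/2$. Taking $c=c_0/2$ completes the proof. \qed

\end{document}
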